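# Learning Contemporaneous Causal Structure from Excitatory Binary Time Series by Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When events are recorded on a coarse time grid, a cause and its effect can fall in the same time step, and causal discovery must find an unknown ordering of the nodes. We study this problem for mutually exciting binary time series with a contemporaneous directed acyclic graph (DAG), positive background intensities, and an exponential (noisy-OR) or sigmoid link. We prove that the graph is identifiable if it has no *thin* edge, a local pattern that cannot occur when every node has two lagged parents. For the exponential link, this condition characterizes the graphs that are identifiable for all weights.

We then recover such graphs by a sequence of convex programs. Suppose that the background intensities are bounded above and away from zero, each node has bounded total incoming and outgoing weight, and nonzero weights are at least $\beta$. With memory $\tau$ and $d$ node–lag pairs, one trajectory of length $O((\tau+1)\beta^{-13}\log d)$ determines every edge, with its direction and lag, with high probability. For stable processes the running time is polynomial in $d$ and $1/\beta$, although degrees may be of order $1/\beta$. Without stability it is quasi-polynomial. Faithfulness is not assumed.

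## 1 Introduction

Learning a directed acyclic graph from observations is NP-hard in general (Chickering et al., 2004). Smooth descriptions of acyclicity (Zheng et al., 2018; Pamfil et al., 2020) turn the search into a continuous problem, but a non-convex one. Wei and Xie (2023) asked how convex optimization can be used to learn a DAG. For a generalized linear model (GLM) of mutually exciting binary time series, they proposed a convex estimator that penalizes short cycles, and they left its structure recovery guarantee open.

All effects in their model are lagged, so time already tells which of two events can cause the other. The combinatorial difficulty of DAG learning appears once effects may be contemporaneous, as in Pamfil et al. (2020). Regression on the other nodes then confuses parents with children. With binary data it is not even clear that the directions are identifiable, since there is no additive noise whose variance or shape could reveal them.

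In this work, we add a contemporaneous DAG with unknown ordering to the model of Wei and Xie and treat both of their nonlinear links. We obtain three results.

1. **Identifiability.** A graph with no thin edge (Definition 1) is determined by the law of the process. For the exponential link, every other graph carries weights for which this fails.
2. **A gap between sinks and other nodes.** If weights and background intensities are bounded as in Assumption 1 and no edge is thin, then regressing a node on the others is correctly specified exactly when the node is a sink. Otherwise the misfit is at least of order $\beta^6$, where $\beta$ bounds the nonzero weights from below.
3. **Recovery by convex programs.** Under the same conditions, this misfit can be estimated by the difference of two convex programs. This gives exact recovery from a trajectory whose length is logarithmic in the number of nodes. For stable processes the running time is polynomial, including in the degree bound.

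*Literature.* For lagged effects, convex estimation is analyzed by Hall et al. (2016), Pandit et al. (2019) and Juditsky et al. (2020). Mossel and Sridhar (2026) and Linkerhägner et al. (2026) recover bounded-degree Hawkes networks from the timing of events. Among continuous DAG formulations, Rey et al. (2026) exploit nonnegative weights, and Deng et al. (2026) give a nonasymptotic analysis for generalized linear DAGs.

Constraint-based methods (Spirtes et al., 2000) need faithfulness, can take time exponential in the degree, and return a Markov equivalence class. Polynomial-time methods usually remove one source or sink at a time, as we do. To recognize it they use linear non-Gaussian models (Shimizu et al., 2011), conditions on variances or entropies (Ghoshal and Honorio, 2018; Gao and Aragam, 2021), additive Gaussian noise (Rolland et al., 2022), or instruments (Wang et al., 2024). The overdispersion method of Park and Raskutti (2018) excludes Bernoulli variables.

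Our weight bounds are the directed analogue of the bounded-width assumption of Klivans and Meka (2017). Their algorithm learns an undirected field with interactions of order $s$ in time $d^{O(s)}$. To our knowledge, the identifiability criterion and the recovery guarantee below are new. Lemma 1 is a differential form of a percolation inequality of van den Berg and Kahn (2001) and van den Berg et al. (2006). Our features combine the live-edge representation (Kempe et al., 2003), random feature approximation (Rahimi and Recht, 2008) and covariance screening (Chen et al., 2017).

## 2 Background

### 2.1 Problem set-up

There are $d_1$ binary series $y_t^{(i)}$ with memory $\tau\ge0$. Let $V=\{1,\dots,d_1\}\times\{0,\dots,\tau\}$ be the set of *variables*, let $d=|V|\ge2$, and put $x_t=(y_{t-l}^{(j)})_{(j,l)\in V}$. We identify *node* $i$ with the variable $(i,0)$. The other variables are *lagged*. Node $i$ has the linear predictor

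$$\eta_i(x)=\nu_i+\sum_{a\in V}\alpha_{ia}x_a,\qquad \nu_i>0,\quad \alpha_{ia}\ge0 .$$

Write $A_l=(\alpha_{i,(j,l)})_{i,j}$. The contemporaneous matrix $A_0$ is the weighted adjacency matrix of a DAG. Given the history $\mathcal H_{t-1}$, the vector $y_t$ has the transition law

$$\prod_{i=1}^{d_1} g(\eta_i(x_t))^{y_t^{(i)}}\big(1-g(\eta_i(x_t))\big)^{1-y_t^{(i)}}. \tag{1}$$

The link is known, and is either the exponential link $g(u)=1-e^{-u}$ or the sigmoid link $g(u)=1/(1+e^{-u})$. The process starts from an arbitrary history before time $1-\tau$, and we observe $y_{1-\tau},\dots,y_T$. When $A_0=0$ this is the model of Wei and Xie. When $\tau=0$ the data are independent samples from a noisy-OR or logistic Bayesian network.

The goal is to recover the parent sets $\operatorname{pa}(i)=\{a\in V:\alpha_{ia}>0\}$. Parents may be lagged. The words *child*, *descendant* and *sink* refer to contemporaneous edges.

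### 2.2 Decoupled estimation by convex programming

Call $U\subseteq V$ *ancestral* if it contains all lagged variables and all parents of its nodes. For a node $j\in U$, let $\pi_{j,U}$ be the conditional probability that $x_j=1$ given $x_{U\setminus\{j\}}$, and let $f_{j,U}$ be its log-odds. Both are determined by (1).

Put $\psi=\log(g/(1-g))$ and $\kappa=-\log(1-g)$, so that

$$\begin{aligned}&\text{exponential link:}&&\psi(u)=u+\log(1-e^{-u}),&&\kappa(u)=u,\\ &\text{sigmoid link:}&&\psi(u)=u,&&\kappa(u)=u+\log(1+e^{-u}).\end{aligned}\tag{2}$$

The $i$-th factor of (1) has logarithm $x_i\psi(\eta_i)-\kappa(\eta_i)$. Writing $\eta_k^0$ for $\eta_k$ evaluated at $x_j=0$, we get

$$f_{j,U}=\psi(\eta_j)+\sum_{k}\Big\{x_k\big[\psi(\eta_k^0+\alpha_{kj})-\psi(\eta_k^0)\big]-\big[\kappa(\eta_k^0+\alpha_{kj})-\kappa(\eta_k^0)\big]\Big\}, \tag{3}$$

where $k$ ranges over the children of $j$ in $U$.

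Our method takes as input numbers $0<\nu_0\le1\le B$ and $0<\beta\le1/2$, whose role is fixed in Assumption 1. Let $\Theta_{j,U}$ be the polytope of parameters $\theta=(\nu,(\alpha_a)_{a\in U\setminus\{j\}})$ with $\nu_0\le\nu\le B$, $\alpha_a\ge0$ and $\sum_a\alpha_a\le B$. Put $\eta_\theta(x)=\nu+\sum_a\alpha_ax_a$. A log-odds function $f$ has empirical loss

$$\hat L_j(f)=\frac1T\sum_{t=1}^T\Big[\log\big(1+e^{f(x_t)}\big)-y_t^{(j)}f(x_t)\Big].$$

The first convex program fits the GLM:

$$\min_{\theta\in\Theta_{j,U}}\hat L_j(\psi(\eta_\theta)). \tag{4}$$

Its summands are $\kappa(\eta_\theta)-x_j\psi(\eta_\theta)$, which are convex in $\theta$ by (2). If $j$ is a sink of $U$, then (3) shows that (4) is correctly specified.

## 3 Proposed Method

To recognize a sink, we compare (4) with a second convex program that can approximate $f_{j,U}$ for every node.

### 3.1 Data-adaptive dictionary

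For $S\subseteq V$, let $z_S(x)=\prod_{a\in S}(1-x_a)$ indicate that no event in $S$ occurred. Put $s=\lceil B/\beta\rceil$. A *dictionary* $\mathcal D$ is a family of sets of size at most $s+1$ that contains the empty set and all singletons. We use one of two choices.

The **exhaustive dictionary** contains all sets of size at most $K'+1$, where $K'=O(\log(1/\beta))$.

The **sampled dictionary** is built from the empirical covariances $\hat\Sigma_{ka}$ of $x_{t,k}$ and $x_{t,a}$. Set

$$W_{ka}=\frac2{c_0}\Big(\hat\Sigma_{ka}-\frac{c_0\beta}{4}\Big)_+ .$$

For each node $k$, draw $N$ independent sets $S$, including each $a\ne k$ independently with probability $1-e^{-KW_{ka}}$. Whenever $|S|\le s$, add $S$ and $S\cup\{k\}$ to $\mathcal D$.

The second convex program is the logistic regression

$$\min\Big\{\hat L_j(f):\ f=\sum_{S\in\mathcal D,\ S\subseteq U\setminus\{j\}}f_Sz_S,\quad \sum_S|f_S|\le\Lambda\Big\}. \tag{5}$$

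### 3.2 Sink elimination

Let $\hat\Delta_j(U)$ be the value of (4) minus the value of (5).

**Algorithm 1.** Start with $U=V$, and repeat the following steps while $U$ contains a node.

1. Choose a node $j\in U$ that minimizes $\hat\Delta_j(U)$.
2. Declare its parents to be the variables whose coefficients in the solution of (4) are at least $\beta/2$.
3. Remove $j$ from $U$.

The algorithm solves $d_1(d_1+1)$ convex programs. The contemporaneous graph that it returns is always acyclic.

#### 3.2.1 Selection of hyperparameters

Put $\delta=\min\{g(\nu_0),1-g(2B)\}$, $m_g=g'(2B)$ and $M_g=g'(\nu_0)$. We take

$$c_0=\delta(1-\delta)m_g,\qquad \rho=c_1\beta^6,\qquad K=\lceil\nu_0^{-1}\log(1/\rho)\rceil,$$

$$K'=\min\{s,\lceil2KB+\log_2(1/\rho)\rceil\},\qquad N=\big\lceil C_1e^{4K\Gamma^2/c_0}\rho^{-2}s\log(d/\varepsilon)\big\rceil .$$

Here $\varepsilon$ is the allowed failure probability and $\Gamma$ comes from Assumption 3. The constant $c_1$ is sufficiently small and $\Lambda,C_1$ are sufficiently large, depending only on $\nu_0$ and $B$. Each program is solved to within $\rho$ of its optimal value.

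## 4 Theoretical Analysis

**Definition 1.** A contemporaneous edge $j\to k$ is *thin* if $|\operatorname{pa}(k)|\le2$ and

- $\operatorname{pa}(k)\setminus\{j\}=\operatorname{pa}(j)$, for the exponential link;
- $\operatorname{pa}(k)\setminus\{j\}\subseteq\operatorname{pa}(j)$, for the sigmoid link.

No edge is thin if every node has two lagged parents, for example if it excites itself at two lags.

**Theorem 1 (Identifiability).**

(a) Suppose that two models (1) with the same link have the same transition law, and that one of them has no thin edge. Then their parameters coincide.

(b) For the exponential link, every graph with a thin edge carries positive parameters whose transition law is also produced by the graph with that edge reversed.

An edge with $\operatorname{pa}(k)=\operatorname{pa}(j)\cup\{j\}$ is called covered, and conditional independence cannot orient it (Chickering, 1995). Part (a) allows covered edges whose endpoints share two or more parents, so it identifies more than the Markov equivalence class.

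The quantitative results use the following assumptions.

**Assumption 1.** All $\nu_i$ lie in $[\nu_0,B]$. The row and column sums of $\bar A=\sum_{l=0}^\tau A_l$ are at most $B$. Every nonzero weight is at least $\beta$.

**Assumption 2.** No edge is thin.

Under Assumption 1, each node has at most $s$ parents and at most $s$ children. Below, $c$ and $C$ are positive constants that depend only on $\nu_0$ and $B$, and also on $\Gamma$ where Assumption 3 is used.

Call a law of $x\in\{0,1\}^V$ *admissible* if it is a mixture of laws of $x_t$ given values of $\mathcal H_{t-\tau-1}$. For such a law, define the misfit

$$\Delta_j(U)=\min_{\theta\in\Theta_{j,U}}\mathbb E\,\operatorname{kl}\big(\pi_{j,U}(x)\,\|\,g(\eta_\theta(x))\big),$$

where $\operatorname{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

**Theorem 2 (Sink gap).** Under Assumptions 1 and 2, consider any admissible law, ancestral set $U$ and node $j\in U$. If $j$ is a sink of $U$, then $\Delta_j(U)=0$. Otherwise $\Delta_j(U)\ge c\beta^6$.

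The difficulty is that a node may have many children, whose terms in (3) might cancel. For the exponential link, we attach the fitted GLM to the network as an artificial sink. A good fit would make this sink a statistical copy of $j$. But the sink would then receive influence through the first child of $j$. Such indirect influence has strictly diminishing returns on the logarithmic scale, and a correlation inequality shows that the other descendants cannot undo this effect.

Stability is needed only for the running time.

**Assumption 3.** The series $\sum_{n\ge0}(M_g\bar A)^n$ converges, and its row and column sums are at most a known constant $\Gamma$.

For both links, this holds with $\Gamma=1/(1-M_g)$ if the row and column sums of $\bar A$ are at most one.

**Theorem 3 (Exact recovery).** Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1/2)$, and suppose that

$$T\ge C(\tau+1)\beta^{-13}\log(d/\varepsilon).$$

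(a) With the exhaustive dictionary, Algorithm 1 recovers all parent sets with probability at least $1-\varepsilon$, in time $T\,d^{O(\log(1/\beta))}$.

(b) If Assumption 3 also holds, the sampled dictionary gives the same recovery guarantee in time polynomial in $T$, $d$ and $1/\beta$. The exponent of $1/\beta$ in the running time depends on $\nu_0$, $B$ and $\Gamma$.

Theorems 1(a), 2 and 3 are proved in Appendix A, and Theorem 1(b) in Appendix B.

## 5 Examples

We report no simulations. Two exact examples, verified in Appendix B, mark the limits of the results.

**Example 1.** For the exponential link and small $\beta$, there are two four-node models that satisfy Assumptions 1–3 with absolute constants, have different graphs, and cannot be distinguished with error probability below $1/4$ from fewer than $c\beta^{-6}$ observations. In each model, a node that is not a sink has misfit $O(\beta^6)$. Thus the exponent in Theorem 2 is optimal, and the best exponent for the sample size lies between $6$ and $13$.

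**Example 2.** For the linear link $g(u)=u$, a covered edge can be reversible however many parents its endpoints share. Theorem 1(a) therefore does not extend to the third link considered by Wei and Xie.

## 6 Conclusion

For stable excitatory binary time series with an exponential or sigmoid link, the bounds of Assumption 1 and no thin edge, convex programs recover the contemporaneous DAG and all lagged edges in polynomial time. The search over orderings is replaced by a goodness-of-fit comparison whose gap does not depend on the dimension. We leave open the optimal power of $\beta$, polynomial running time without stability, and recovery of the equivalence class when thin edges are present.

## Appendix A. Additional Technical Details

Write $D_a\phi=\phi|_{x_a=1}-\phi|_{x_a=0}$. Under Assumption 1, all linear predictors lie in $[\nu_0,2B]$. On this interval $\delta\le g\le1-\delta$ and $m_g\le g'\le M_g$. By (3), $|f_{j,U}|\le C$.

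Given $\mathcal H_{t-\tau-1}$, the probability of a value of $x_t$ is a product of one Bernoulli factor per variable. Flipping one variable changes its own factor by a ratio of at most $1/\delta$. It changes a factor in which it has weight $\alpha$ by a ratio of at most $e^{C\alpha}$, and these weights sum to at most $B$. A flip therefore changes the probability by a bounded ratio, and the same holds for mixtures. Hence, for an admissible law and $Q\subseteq V$ with $|Q|\le3$,

$$\max_{x_Q}|\phi(x)|\ge\gamma\ \text{ for every }x_{V\setminus Q}\quad\Longrightarrow\quad\mathbb E|\phi|\ge c\gamma. \tag{6}$$

### A.1 The sink gap and identifiability

**Lemma 1.** Consider a finite Bayesian network with the exponential link, nonnegative weights, a vector $\mu$ of positive background intensities, and a sink $*$. Let $\Phi(\mu)=-\log\mathbb P(x_*=0)$. Then $\partial_i\Phi\ge0$ and $\partial_i\partial_{i'}\Phi\le0$ for all nodes $i,i'$, including $i=i'$.

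*Proof.* We use induction on the number of nodes. If $*$ is the only node, then $\Phi=\mu_*$. Otherwise choose a root $r\ne*$, and let $\tilde\Phi$ be the corresponding function for the network without $r$. Put

$$q=e^{-\mu_r},\qquad u=\tilde\Phi(\mu_{-r}),\qquad v=\tilde\Phi\big(\mu_{-r}+(\alpha_{ir})_{i\ne r}\big).$$

Conditioning on $x_r$ gives $e^{-\Phi}=qe^{-u}+(1-q)e^{-v}$. By induction, $v\ge u$ and $\partial_i(v-u)\le0$ for $i\ne r$. Let $w=qe^{\Phi-u}\in[0,1]$. For $i,i'\ne r$,

$$\partial_i\Phi=w\,\partial_iu+(1-w)\,\partial_iv\ge0,$$

$$\partial_i\partial_{i'}\Phi=w\,\partial_i\partial_{i'}u+(1-w)\,\partial_i\partial_{i'}v-w(1-w)\,\partial_i(v-u)\,\partial_{i'}(v-u)\le0 .$$

Finally, $\partial_r\Phi=\zeta/(1+\zeta)$, where $\zeta=q(e^{v-u}-1)$ is nonnegative and nonincreasing in every coordinate of $\mu$. ∎

**Proof of Theorem 2.** If $j$ is a sink, its true parameter is feasible and has zero misfit. Otherwise fix $\theta\in\Theta_{j,U}$. By the inequalities of Pinsker and Jensen, it suffices to prove

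$$\mathbb E\,|\pi_{j,U}-g(\eta_\theta)|\ge c\beta^3. \tag{7}$$

Let $k$ be the first child of $j$ in a topological order of $U$, and put $\alpha=\alpha_{kj}$. Let $R$ be obtained from $U$ by deleting $j$ and its descendants. No parent of $k$ other than $j$ is a descendant of $j$, since otherwise another child of $j$ would precede $k$. Thus $R$ contains $\operatorname{pa}(j)$ and $\operatorname{pa}(k)\setminus\{j\}$, and both $R$ and $R\cup\{j,k\}$ are ancestral.

*Sigmoid link.* Here (3) is an affine function minus a sum of terms $\kappa(\eta_{k'}^0+\alpha_{k'j})-\kappa(\eta_{k'}^0)$ over the children $k'$. The affine part involves only parents and children of $j$. On $[\nu_0,2B]$ we have $\kappa''\ge c$ and $\kappa'''\le-c$. Since $j\to k$ is not thin, one of two cases occurs.

- Some $a\in\operatorname{pa}(k)\setminus\{j\}$ is not a parent of $j$. It is not a child of $j$ either, because $a\in R$. All children contribute to $D_af_{j,U}$ with the same sign, so $D_af_{j,U}\le-c\beta^2$. On the other hand, $D_a\eta_\theta\ge0$.
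- There are distinct $a,b\in\operatorname{pa}(k)\setminus\{j\}$. Again all children contribute with the same sign, so $D_aD_bf_{j,U}\ge c\beta^3$. On the other hand, $D_aD_b\eta_\theta=0$.

In both cases (6) gives $\mathbb E|f_{j,U}-\eta_\theta|\ge c\beta^3$. Both log-odds are bounded, so (7) follows.

*Exponential link.* Since $j\to k$ is not thin, one of three cases occurs. Each defines a set $Q\subseteq R$.

1. Some $a\in\operatorname{pa}(k)\setminus\{j\}$ is not a parent of $j$. Put $Q=\{a\}$.
2. Some $a\in\operatorname{pa}(j)$ is not a parent of $k$. Put $Q=\{a\}$.
3. The nodes $j$ and $k$ have two common parents $a,b$. Put $Q=\{a,b\}$.

Add to $U$ an artificial sink $*$ with linear predictor $\eta_\theta$, and define

$$\xi(x_R,x_k)=\mathbb E[x_j-x_*\mid x_R,x_k]=\mathbb E[\pi_{j,U}-g(\eta_\theta)\mid x_R,x_k].$$

Fix $x_{R\setminus Q}$ arbitrarily, and let $\gamma$ be the maximum of $|\xi|$ over $(x_Q,x_k)$. We show that $\gamma\ge c\beta^3$. Then (7) follows from (6) and Jensen's inequality. We may assume that $\gamma/\beta$ is below a sufficiently small constant.

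For $i\in\{0,1\}$, let

$$G_i(x_R,x_k)=-\log\mathbb P(x_*=0\mid x_R,\ x_j=i,\ x_k)\in[\nu_0,2B].$$

Given $(x_R,x_j,x_k)$, the remaining nodes form a network whose background intensities are affine in these values, with nonnegative coefficients. Lemma 1 therefore gives, for distinct $v,v'\in R\cup\{k\}$,

$$0\le D_vG_1\le D_vG_0,\qquad D_vD_{v'}G_i\le0. \tag{8}$$

Let $p=\mathbb P(x_j=1\mid x_R,x_k)$. Then $\xi=pe^{-G_1}-(1-p)(1-e^{-G_0})$. Both products are at least $c$, so their logarithms differ by at most $C\gamma$. The log-odds of $p$ is given by (3) for the ancestral set $R\cup\{j,k\}$. With $\varphi(u)=\log(1-e^{-u})$, we obtain at every value of $(x_Q,x_k)$

$$\psi(\eta_j)-\alpha+x_k\big[\psi(\eta_k^0+\alpha)-\psi(\eta_k^0)\big]=G_1+\varphi(G_0)+O(\gamma). \tag{9}$$

On $[\nu_0,4B]$ we have $\psi'\ge1$, $0<\varphi'\le C$ and $\psi''=\varphi''\le-c$.

Suppose that raising $x_v$, for some $v\in Q\cup\{k\}$, increases the left side of (9) by at least $\beta$. By (8), it increases the right side by at most $CD_vG_0+C\gamma$. Hence

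$$D_vG_0\ge c\beta. \tag{10}$$

This always applies to $v=k$. In case 2 it also applies to $v=a$.

*Case 1.* At $x_k=1$, raising $x_a$ decreases the left side of (9) by at least $c\beta^2$. By (8), it does not decrease $G_1+\varphi(G_0)$. Thus $\gamma\ge c\beta^2$.

*Case 2.* The left side of (9) has zero mixed difference $D_aD_k$. Let $u$, $u+u_1$ and $u+u_2$ be the values of $G_0$ at $(x_a,x_k)=(0,0)$, $(1,0)$ and $(0,1)$. By (8), its value at $(1,1)$ is at most $u+u_1+u_2$. By (10), $u_1,u_2\ge c\beta$. Therefore

$$D_aD_k\varphi(G_0)\le\varphi(u+u_1+u_2)-\varphi(u+u_1)-\varphi(u+u_2)+\varphi(u)\le-c\beta^2 .$$

Since $D_aD_kG_1\le0$, we again get $\gamma\ge c\beta^2$.

*Case 3.* Apply Lemma 1 to the network on $(U\setminus R)\cup\{*\}$, with background intensities $\mu_i=\nu_i+\sum_{v\in R}\alpha_{iv}x_v$. Let $(x_a,x_b)$ range over the square $[0,1]^2$, and extend $G_0,G_1$ through these intensities. Conditioning on $x_j$ and $x_k$ gives $e^{-\Phi}=h_0+h_1e^{-\mu_k}$, where

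$$h_0=\sum_{i=0}^1\mathbb P(x_j=i)\,e^{-G_i(x_R,1)},\qquad h_1=\sum_{i=0}^1\mathbb P(x_j=i)\,e^{-\alpha i}\big(e^{-G_i(x_R,0)}-e^{-G_i(x_R,1)}\big),$$

and the probabilities refer to this network. As functions of $\mu$, neither $h_0$ nor $h_1$ depends on $\mu_k$. It follows that

$$\partial_k\Phi=h_1e^{\Phi-\mu_k},\qquad 1-\partial_k\Phi=h_0e^{\Phi}\ge e^{-2B},\qquad \partial_k^2\Phi=-\partial_k\Phi\,(1-\partial_k\Phi).$$

At $x_a=x_b=1$, inequality (10) gives $\partial_k\Phi\ge c\beta$. By Lemma 1, $\partial_k\Phi$ is nonincreasing in $\mu$, so this bound holds on the whole square. Using Lemma 1 once more,

$$\frac{\partial^2\Phi}{\partial x_a\,\partial x_b}=\sum_{i,i'}\alpha_{ia}\alpha_{i'b}\,\partial_i\partial_{i'}\Phi\le\alpha_{ka}\alpha_{kb}\,\partial_k^2\Phi\le-c\beta^3 .$$

Integrating over the square gives $D_aD_b\Phi\le-c\beta^3$.

At each corner of the square, $e^{-\Phi}-e^{-\eta_j}=\mathbb E[x_j-x_*\mid x_R]$ is an average of values of $\xi$. Hence $|\Phi-\eta_j|\le C\gamma$ there. As $\eta_j$ is affine, $|D_aD_b\Phi|\le C\gamma$. Thus $\gamma\ge c\beta^3$. ∎

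**Proof of Theorem 1(a).** Choose $\nu_0,B,\beta$ so that both models satisfy Assumption 1, and let the first model have no thin edge. Suppose that $U$ is ancestral in both, as $U=V$ is. Let $j$ be a sink of $U$ in the second model. The function $\pi_{j,U}$ is common to the two models, so $\Delta_j(U)=0$ in the first. By Theorem 2, $j$ is a sink of $U$ in the first model too.

The two linear predictors of $j$ then agree at every $x$, so their coefficients agree. The set $U\setminus\{j\}$ is ancestral in both models, and induction completes the proof. ∎

### A.2 Approximation by the dictionary

Every function on $\{0,1\}^V$ has a unique expansion $f=\sum_Sf_Sz_S$. Define

$$\|f\|_z=\sum_S(1+|S|/s)\,|f_S| .$$

This norm is submultiplicative, because $z_Sz_{S'}=z_{S\cup S'}$.

For nodes $k,j$ and an integer $m\ge1$, let $p_{kjm}$ be the law of the random set that includes each $a\ne j$ independently with probability $1-e^{-m\alpha_{ka}}$. It is supported on subsets of $\operatorname{pa}(k)\setminus\{j\}$, its mean size is at most $mB$, and

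$$E_{kjm}(x):=\exp\Big(-m\sum_{a\ne j}\alpha_{ka}x_a\Big)=\sum_Sp_{kjm}(S)\,z_S(x). \tag{11}$$

The same expansion shows that $\|e^{-m\eta_\theta}\|_z\le(1+mB)e^{-m\nu_0}$ for every $\theta\in\Theta_{j,U}$.

By (2), each of $\psi$ and $\kappa$ has the form $u+\sum_{m\ge1}b_me^{-mu}$ with $|b_m|\le1/m$. Its increment from $u$ to $u+\alpha$ is therefore $\alpha+\sum_mb'_me^{-mu}$ with $|b_m'|\le\alpha$. Substituting in (3) and using $\sum_k\alpha_{kj}\le B$ gives

$$f_{j,U}=f^{\rm aff}+\sum_{m\ge1}\sum_k\big(u_{km}+v_{km}z_{\{k\}}\big)E_{kjm},\qquad\sum_k\big(|u_{km}|+|v_{km}|\big)\le Ce^{-m\nu_0}. \tag{12}$$

Here $k$ ranges over $j$ and its children in $U$, and $v_{jm}=0$. The function $f^{\rm aff}$ is affine in $x_{U\setminus\{j\}}$ and has $\|f^{\rm aff}\|_z\le C$. Summing over $m$ in these expansions, we get

$$\|f_{j,U}\|_z\le C,\qquad\|\kappa(\eta_\theta)-x_j\psi(\eta_\theta)\|_z\le C. \tag{13}$$

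Call a dictionary *rich* if, for all $k,j$ and $m\le K$, the function $E_{kjm}$ is uniformly within $\rho$ of a combination $\sum_Sw_Sz_S$ with $\sum_S|w_S|\le2$, in which every set $S$ lies in $\operatorname{pa}(k)\setminus\{j\}$ and both $S$ and $S\cup\{k\}$ belong to $\mathcal D$.

**Lemma 2.** If $\mathcal D$ is rich, then for every ancestral $U$ and node $j\in U$, program (5) has a feasible point $f$ with $\|f-f_{j,U}\|_\infty\le C\rho$. The exhaustive dictionary is rich.

*Proof.* In (12), drop the terms with $m>K$ and replace each remaining $E_{kjm}$ by its approximation. The error is at most $Ce^{-K\nu_0}+C\rho\le C\rho$. The resulting function uses only dictionary sets inside $U\setminus\{j\}$. The absolute sum of its coefficients is bounded by a constant independent of $\rho$, which we take as $\Lambda$.

For $S\sim p_{kjm}$ with $m\le K$, we have $|S|\le s$ and $\mathbb E\,2^{|S|}\le e^{KB}$. Hence $\mathbb P(|S|>K')\le\rho$. Truncating (11) at size $K'$ proves the second claim. ∎

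**Lemma 3.** Under Assumptions 1 and 3 and the sample size condition of Theorem 3, the sampled dictionary is rich with probability at least $1-\varepsilon/2$.

*Proof.* *Step 1: covariances dominate the weights.* Order the sites $(i,t)$ by time, and topologically within each time step. Let $Y_v$ be the value at site $v$. Let $J_{vu}$ be the sum, over directed paths from $u$ to $v$ in the time-unrolled graph, of the product of $M_g\alpha$ along the path, with $J_{uu}=1$. By Assumption 3, the row and column sums of $J$ are at most $\Gamma$. Also, for each node $i$ and time $t'$,

$$\sum_{t,j}J_{(i,t),(j,t')}\le\Gamma. \tag{14}$$

Couple two continuations of the process by using common uniform random variables. The probability that they disagree at a site is at most $M_g$ times the weighted sum of the disagreement probabilities at its parents. By induction, changing the values on a set $I$ of earlier sites causes a disagreement at $v$ with probability at most $\sum_{u\in I}J_{vu}$. The coupling also preserves coordinatewise order.

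Let $\iota_{vu}$ be the change in $\mathbb E[Y_v\mid Y_{\le u}]$ when $Y_u$ is raised from $0$ to $1$. Then $0\le\iota_{vu}\le J_{vu}$ and $\iota_{uu}=1$. If $u$ is a parent of $v$ with weight $\alpha$, order preservation gives $\iota_{vu}\ge m_g\alpha$. With $p_u=\mathbb P(Y_u=1\mid Y_{<u})$, orthogonality of martingale increments gives

$$\operatorname{Cov}(Y_v,Y_{v'})=\sum_u\mathbb E\big[p_u(1-p_u)\,\iota_{vu}\,\iota_{v'u}\big].$$

Every term is nonnegative. Keeping only $u=v'$ gives a lower bound, and $\iota\le J$ gives an upper bound. Thus $\Sigma_{ka}=T^{-1}\sum_t\operatorname{Cov}(x_{t,k},x_{t,a})$ satisfies

$$\Sigma_{ka}\ge c_0\alpha_{ka},\qquad\sum_a\Sigma_{ka}\le\Gamma^2. \tag{15}$$

*Step 2: estimating the covariances.* By (14), the Doob martingales of $\sum_tx_{t,k}x_{t,a}$ and $\sum_tx_{t,a}$ along $(\mathcal H_t)$ have increments bounded by $2\Gamma$. There are $T+\tau\le2T$ increments, so Azuma's inequality controls the empirical moments.

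It remains to control the variation of the means over time. For $t\le T$, the vector $y_T$ has the law that $y_t$ would have under a different, random initial history. That history enters through $\tau$ time steps, so (14) gives $\sum_t|\mathbb Ex_{t,k}-\mathbb Ex_{T,k}|\le\tau\Gamma$. The variation of the means therefore contributes at most $\tau\Gamma/T$ to the covariance. With probability at least $1-\varepsilon/4$,

$$\max_{k,a}|\hat\Sigma_{ka}-\Sigma_{ka}|\le C\Big(\sqrt{\log(d/\varepsilon)/T}+\tau/T\Big)\le c_0\beta/4 .$$

On this event, (15) gives $W_{ka}\ge\alpha_{ka}$ and $\sum_aW_{ka}\le\chi:=2\Gamma^2/c_0$.

*Step 3: sampling.* Condition on such a matrix $W$, and let $q_k$ be the law of the sets $S_1,\dots,S_N$ drawn for node $k$. For $m\le K$, comparing the two product laws factor by factor gives $p_{kjm}(S)\le e^{K\chi}q_k(S)$. Consider

$$\frac1N\sum_{n=1}^N\frac{p_{kjm}(S_n)}{q_k(S_n)}\,z_{S_n}(x).$$

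Its terms are independent, lie in $[0,e^{K\chi}]$, and have mean $E_{kjm}(x)$. Only subsets of $\operatorname{pa}(k)\setminus\{j\}$ contribute. These sets are kept in the dictionary, and the function depends on at most $s$ coordinates.

Apply Hoeffding's inequality with a union bound over at most $d^2K2^s$ choices of $(k,j,m,x)$. By the choice of $N$, all errors are at most $\rho$ with probability at least $1-\varepsilon/4$. Evaluating at $x=0$ shows that the coefficients sum to at most $1+\rho\le2$. ∎

### A.3 Proof of Theorem 3

Let $\hat{\mathbb E}$ be the empirical average over $x_1,\dots,x_T$, and let

$$\bar{\mathbb E}\phi=\frac1T\sum_{t=1}^T\mathbb E[\phi(x_t)\mid\mathcal H_{t-\tau-1}].$$

For every realization of the process, $\bar{\mathbb E}$ is the expectation under an admissible law. Define $\Delta_j(U)$ and the expected loss $\bar L_j$ using this law. Then

$$\Delta_j(U)=\min_{\theta\in\Theta_{j,U}}\bar L_j(\psi(\eta_\theta))-\bar L_j(f_{j,U}).$$

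*Concentration.* Fix a function $\phi$ with $|\phi|\le C$. Splitting the times by residue modulo $\tau+1$ writes $T(\hat{\mathbb E}-\bar{\mathbb E})\phi$ as a sum of $\tau+1$ martingales. Each has at most $2T/(\tau+1)$ bounded increments. Hoeffding's lemma and Hölder's inequality give

$$\mathbb P\big(|(\hat{\mathbb E}-\bar{\mathbb E})\phi|>u\big)\le2\exp\big(-cTu^2/(\tau+1)\big).$$

Let $\Omega$ consist of the constant $1$, the residuals $x_j-\pi_{j,U}$, and the losses $\log(1+e^{f_{j,U}})-x_jf_{j,U}$, over all ancestral $U$ and nodes $j\in U$. By (3), these depend on $U$ only through the children of $j$ that it contains. Hence $|\Omega|\le3d\,2^s$. There are at most $d^n$ sets $S$ of size $n$, so a union bound shows that with probability at least $1-\varepsilon/2$,

$$|(\hat{\mathbb E}-\bar{\mathbb E})(\omega z_S)|\le\lambda(1+|S|/s)\quad\text{for all }\omega\in\Omega,\ S\subseteq V,$$

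where $\lambda=C\sqrt{(\tau+1)s\log(d/\varepsilon)/T}$. By linearity,

$$|(\hat{\mathbb E}-\bar{\mathbb E})(\omega f)|\le\lambda\|f\|_z\quad\text{for all }\omega\in\Omega\text{ and all }f. \tag{16}$$

From now on, assume that (16) holds and that the dictionary is rich. By Lemmas 2 and 3, this has probability at least $1-\varepsilon$ in both parts of the theorem.

*The two programs.* Fix an ancestral $U$ and a node $j\in U$. By (13) and (16),

$$\sup_{\theta\in\Theta_{j,U}}|(\hat L_j-\bar L_j)(\psi(\eta_\theta))|\le C\lambda,\qquad|(\hat L_j-\bar L_j)(f_{j,U})|\le\lambda. \tag{17}$$

So the value of (4) is within $C\lambda$ of $\hat L_j(f_{j,U})+\Delta_j(U)$.

For any $f$ feasible in (5), convexity of the logistic loss gives

$$\hat L_j(f)\ge\hat L_j(f_{j,U})+\hat{\mathbb E}\big[(\pi_{j,U}-x_j)(f-f_{j,U})\big]\ge\hat L_j(f_{j,U})-C\lambda .$$

The last step uses (16). The product has mean zero under $\bar{\mathbb E}$, because $f-f_{j,U}$ depends only on $x_{U\setminus\{j\}}$, and $\|f-f_{j,U}\|_z\le3\Lambda+C$. In the other direction, the logistic loss is $1$-Lipschitz in $f$, so Lemma 2 bounds the value of (5) by $\hat L_j(f_{j,U})+C\rho$. Including the optimization errors, we obtain

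$$|\hat\Delta_j(U)-\Delta_j(U)|\le C(\lambda+\rho) \tag{18}$$

simultaneously for all ancestral $U$ and nodes $j\in U$.

*Correctness.* Since $s\le2B/\beta$, the sample size condition and the choice of $c_1$ make the right side of (18) less than a third of the gap in Theorem 2. An ancestral set that contains a node contains a sink. Whenever $U$ is ancestral, Algorithm 1 therefore selects a sink, and the next set is ancestral again.

For the selected sink $j$, the true parameter is feasible in (4). By (17), the computed solution $\hat\theta$ has excess $\bar L_j$-loss at most $C(\lambda+\rho)$. Pinsker's inequality and $g'\ge m_g$ give $\bar{\mathbb E}|\eta_{\hat\theta}-\eta_j|\le C\sqrt{\lambda+\rho}$. Applying (6) with $Q=\{a\}$ yields

$$|\hat\alpha_a-\alpha_{ja}|\le C\sqrt{\lambda+\rho}<\beta/2\qquad\text{for every }a\in U\setminus\{j\}.$$

Thresholding therefore returns $\operatorname{pa}(j)$.

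*Running time.* Programs (4) and (5) minimize convex Lipschitz functions over simple bounded polytopes. Projected gradient descent reaches accuracy $\rho$ in time $T\cdot\operatorname{poly}(d,|\mathcal D|,1/\rho)$. The exhaustive dictionary has size $d^{O(\log(1/\beta))}$. The sampled dictionary has size at most $1+d+2d_1N$, and $N\le\beta^{-C}\log(d/\varepsilon)$ because $K=O(\log(1/\beta))$. ∎

## Appendix B. A Special Example

### B.1 Exponential link

Let $j\to k$ be a covered edge of weight $\alpha$. Given the common parents, the pair $(x_j,x_k)$ takes the values $(0,1)$ and $(1,0)$ with probabilities

$$e^{-\eta_j}\big(1-e^{-\eta_k^0}\big)\qquad\text{and}\qquad\big(1-e^{-\eta_j}\big)e^{-\eta_k^0-\alpha}.$$

The pair is therefore exchangeable exactly when

$$\eta_j=F(\eta_k^0),\qquad F(u)=\log\big(1+e^\alpha(e^u-1)\big). \tag{19}$$

For $u>0$ we have $F(u)>0$ and $F'(u)\ge1$.

**Proof of Theorem 1(b).** Let $j\to k$ be thin. Choose any positive parameters on the given graph for the nodes other than $j$, and define $\eta_j$ by (19). This function depends on at most one binary variable, so it is affine. Its intercept is positive, and so is its slope if there is a common parent.

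Now give $k$ the predictor $\eta_j$, and give $j$ the predictor $\eta_k^0+\alpha x_k$. By exchangeability, the product of the two factors in (1) is unchanged. The new graph is acyclic: any other directed path from $j$ to $k$ would pass through a parent of $j$, which is impossible. ∎

**Verification of Example 1.** Take $\tau=0$ and two roots $a,b$ with background intensity $1$. Put $\alpha=\beta$ and

$$\eta_k^0=1+\beta(x_a+x_b),\qquad\eta_j=F(1)+\big(F(1+\beta)-F(1)\big)(x_a+x_b).$$

For small $\beta$, Assumptions 1–3 hold with $\nu_0=1$ and $B=\Gamma=2$. Since $F(u)=u+\alpha+\log(1-(1-e^{-\alpha})e^{-u})$, we have $F''=O(\beta)$ on $[1,\infty)$. Hence (19) holds up to an error $O(\beta^3)$.

Let the second model be obtained by exchanging $j$ and $k$. The sixteen probabilities in each model are bounded below, and they differ between the models by $O(\beta^3)$. The divergence per observation is thus $O(\beta^6)$, and Pinsker's inequality gives the testing lower bound. Node $j$ is a sink in the second model, so the chain rule for divergence gives $\Delta_j(V)=O(\beta^6)$ in the first.

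### B.2 Linear link

Let $u(x)\in(0,1)$ be an affine function, with positive coefficients, of any number of common parents. Put $\eta_j=u$ and $\eta_k=(1-\alpha)u+\alpha x_j$, where $0<\alpha<1$. Under the linear link, the values $(0,1)$ and $(1,0)$ of $(x_j,x_k)$ both have probability $(1-\alpha)u(1-u)$. The edge can therefore be reversed without changing the law, which verifies Example 2.
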